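\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\prob{\mathbb P}
\newcommand\T{\mathcal T}
\newcommand\F{\mathcal F}
\newcommand\I{\mathcal I}
\newcommand\M{\mathcal M}
\newcommand\bx{\boldsymbol x}
\newcommand\by{\boldsymbol y}
\newcommand\bz{\boldsymbol z}
\newcommand\bt{\boldsymbol t}
\newcommand\bv{\boldsymbol v}
\newcommand\bA{\boldsymbol A}
\newcommand\bC{\boldsymbol C}
\newcommand\bI{\boldsymbol I}
\newcommand\bP{\boldsymbol P}
\newcommand\bU{\boldsymbol U}
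\newcommand\bV{\boldsymbol V}
\newcommand\bW{\boldsymbol W}
\newcommand\bZ{\boldsymbol Z}
\newcommand\bS{\boldsymbol\Sigma}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{The price of an unknown subspace of variation in global optimization of functions with low effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the evaluation complexity of globally minimizing a Lipschitz function on $\R^D$ that varies only along an unknown subspace of dimension at most $d$. If the subspace is known, accuracy $\epsilon$ costs of order $\epsilon^{-d}$ evaluations. We prove that if it is unknown, the deterministic complexity is of order $D\epsilon^{-d}$, even when gradients are available. The factor $D$ is not confined to difficult objectives: a method that never errs pays it on every objective that satisfies the a priori bounds with some slack. It disappears when $d$ equals the effective dimension. If failure is allowed with probability $\alpha$, the factor becomes $\min\{D,\log(1/\alpha)\}$, up to $\log\log(1/\alpha)$. We also bound the number of gradient samples needed by active subspace methods without any eigenvalue assumption, and show that this bound is nearly optimal. The lower bounds rest on a new plank-type theorem in arbitrary codimension, which we prove by minimizing a Newtonian energy.
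\end{abstract}

\begin{center}
\textbf{Keywords:} global optimization, functions with low effective dimension, active subspaces, random embeddings, evaluation complexity, plank problems.
\end{center}

\section{Introduction}

We study the problem
\begin{equation}\tag{P}\label{P}
f^*=\min_{\bx\in\R^D}f(\bx),
\end{equation}
where $f$ is continuously differentiable, possibly non-convex, and depends on $\bx$ only through its projection onto an unknown subspace $\T$ of dimension $d_e$. The user knows three upper bounds: $d$ on the \emph{effective dimension} $d_e$, $L$ on the norm of the gradient, and $R$ on the norm of some global minimizer.

Methods for \eqref{P} typically solve one or several reduced problems
\begin{equation}\tag{RP}\label{RP}
\min_{\by}f(\bA\by),
\end{equation}
where $\bA$ has few columns. Random embedding methods draw $\bA$ without looking at $f$ \cite{Wang,CO,CMO}. Cartis, Liang, Massart and Otemissov \cite{CLMO} learn it instead, as a basis of the span of $M$ gradients sampled from a density $\rho$. They show that this span equals $\T$ with probability at least $1-\alpha$ when
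\begin{equation}\label{eq:old}
M\ge\frac{4\lambda_1L^2}{\lambda_{d_e}^2}\log\frac{d_e}{\alpha},
\end{equation}
where $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $\bC=\int\nabla f\,\nabla f^T\rho\,d\bx$. Since $d_e$ and $\lambda_{d_e}$ are unknown in practice, their adaptive method stops once five successive gradients bring no new direction. They leave open how effort is best divided between sampling and solving reduced problems. Both the stopping rule and the division of effort depend on a more basic question:
\begin{center}
\emph{How many evaluations must any method make before it can stop, and how much of this cost is due to not knowing $\T$?}
\end{center}

Two lower bounds for deterministic methods are elementary. Of order $(LR/\epsilon)^d$ evaluations are needed to reach accuracy $\epsilon$ even if $\T$ is known \cite{NY}. More than $D-d$ are needed because $\T$ could be orthogonal to all the evaluation points. One might hope that these two costs add, since $d_e$ informative gradients reveal $\T$. We prove that they multiply.

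\subsection{Related work.}
Bergstra and Bengio \cite{BB} observed that random search benefits from low effective dimension, while grid search does not. Guarantees for random embeddings that do not depend on $D$ are given in \cite{Wang,CO,CMO}. Learned subspaces are used for approximation in \cite{Con,FSV} and for global optimization in \cite{CLMO,ST}. If evaluations are confined to a Euclidean ball, exponentially many in $D$ may be needed already for $d=1$ \cite{FSV,MUV}. That obstruction is absent from \eqref{P}, where evaluations can be made anywhere. For \eqref{P}, we know of no earlier lower bound beyond the two elementary ones. A price of determinism in \emph{local} derivative-free optimization is studied in \cite{PTJ}.

On a known domain, the cost of certifying an $\epsilon$-minimizer of a given Lipschitz function is governed by an integral. This goes back to Hansen, Jaumard and Lu \cite{HJL} in one dimension and is due to Bachoc, Cesari and Gerchinovitz \cite{BCG} in general; see also \cite{Zhao}. We use the same integral, and the idea from \cite{BCG} of adding up local lower bounds over disjoint cells.

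Our geometric tool is related to Bang's solution of the plank problem \cite{Bang}, and in codimension one its variational step is a form of Bang's lemma. That lemma has been used to improve on union bounds in \cite{YY}, and a related extremal argument for complex planks appears in \cite{OM}. We also use a regularized form of the radial normalization of Tyler \cite{Tyler} and Forster \cite{Forster}, and the Alexandrov--Bakelman--Pucci technique of measuring the contact set of sliding paraboloids, as in \cite{Savin}.

\subsection{Contributions.}
In the following summary, constants depend only on $d$.
\begin{itemize}
\item Given any $N$ points in $\R^D$, some nearly orthogonal projection onto $\R^d$ sends none of them into a prescribed ball of relative radius of order $(D/N)^{1/d}$. A volume argument gives only $(1/N)^{1/d}$. See Theorem~\ref{thm:avoid} and Corollary~\ref{cor:ball}.
\item The deterministic complexity of \eqref{P} is $\Theta(D(LR/\epsilon)^d)$, with or without gradients; see Theorems~\ref{thm:det} and~\ref{thm:upper}.
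\item The factor $D$ occurs instance by instance. Let $\I$ be the integral that governs the cost of certification in a known $d$-dimensional subspace containing $\T$. On \emph{every} objective with $d_e<d$ and some slack in $L$ and $R$, an error-free method needs of order $D\,\I$ evaluations. One deterministic method attains this on all objectives, up to a constant factor in the radius of integration. For failure probability $\alpha$, the factor $D$ becomes $\min\{D,\log(1/\alpha)\}$, up to $\log\log(1/\alpha)$. See Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\item If $d_e=d$, then learning the subspace gives an error-free method whose expected cost does not depend on $D$; see Theorem~\ref{thm:exact}. Overestimating the effective dimension by one therefore costs a factor $D$.
\item The bound \eqref{eq:old} can be replaced by $M=O((LR/\epsilon)^{d_e}\log(1/\alpha))$, with no condition on $\bC$, if \eqref{RP} is only required to contain an $\epsilon$-minimizer. For $D\ge\log(1/\alpha)$, no sampling rule improves on this in the worst case by more than a factor $\log\log(1/\alpha)$; see Theorem~\ref{thm:asm} and Remark~\ref{rmk:asm}.
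\end{itemize}

\subsection{Paper outline and notation}
Section~\ref{sec:prelim} describes the function class and the algorithms under consideration. Section~\ref{sec:hide} proves the geometric theorem, Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:upper} gives the matching methods. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\bP_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. The closed ball of radius $R$ about the origin is $B_R$, and $\omega_q$ is the volume of the unit ball of $\R^q$. The symbols $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

\section{Functions with low effective dimensionality and reliable algorithms}\label{sec:prelim}

\begin{definition}[See \cite{Wang}]
The effective subspace $\T$ of $f:\R^D\to\R$ is the smallest linear subspace such that $f(\bx)=f(\bP_\T\bx)$ for all $\bx$. Its dimension is denoted by $d_e$.
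\end{definition}

Note that $\nabla f(\bx)\in\T$ and $\nabla f(\bx)=\nabla f(\bP_\T\bx)$. We let $\F(d,L,R)$ be the class of continuously differentiable functions on $\R^D$ with $d_e\le d$ and $\|\nabla f\|\le L$ that have a global minimizer in $B_R$.

An algorithm knows $D,d,L,R$, chooses evaluation points in $\R^D$ by measurable rules, and decides when to stop. It may be adaptive and randomized. An evaluation at $\bx$ returns $f(\bx)$ and $\nabla f(\bx)$. Our lower bounds hold for any oracle that gives the same answer at $\bx$ for two functions that agree near $\bx$.

\begin{definition}
An algorithm is $(\epsilon,\alpha)$-reliable if, for every $f\in\F(d,L,R)$, it stops almost surely and, with probability at least $1-\alpha$, it has evaluated a point $\bx$ with $f(\bx)\le f^*+\epsilon$.
\end{definition}

The following ranges are in force throughout.

\begin{assumption}
We have $1\le d\le D$, $0<\epsilon\le LR/36$ and $0\le\alpha\le1/16$.
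\end{assumption}

Our bounds are products of two quantities. The first is one of
\[
\Lambda^-=\min\Big\{D,\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\Big\},\qquad
\Lambda^+=\min\{D,\log(1/\alpha)\},
\]
both of which equal $D$ when $\alpha=0$. The second is
\begin{equation}\label{eq:I}
\I(f,R')=\int_{\T'\cap B_{R'}}\Big(\frac{L}{f(\bz)-f^*+\epsilon}\Big)^d d\bz,
\end{equation}
where $\T'$ is any $d$-dimensional subspace containing $\T$. The choice of $\T'$ does not affect the value. This is the integral of \cite{HJL,BCG} for the problem in which $\T'$ is given. It is at most $\omega_d(LR'/\epsilon)^d$, with equality for constant $f$.

\section{Hiding a subspace from a set of samples}\label{sec:hide}

In this section, $1\le q\le n$, and $\bx_1,\dots,\bx_N\in\R^n$ are arbitrary points. Given $K\subset\R^q$, we look for a well-conditioned $\bU\in\R^{n\times q}$ such that no $\bU^T\bx_i$ lies in $K$. We measure $K$ by the scale-invariant quantity
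\[
\nu(K)=\frac1{\omega_q}\int_K\|\bz\|^{-q}\,d\bz .
\]
A union bound over a random $\bU$ works only when $N\nu(K)$ is small, whereas we need $N\nu(K)$ to be of order $n$. To get there, we place a repelling charge on $K$ and let $\bU$ relax from a random position to a position of minimal energy.

\begin{assumption}\label{ass:K}
The set $K$ is compact, $K=-K$, and $2\eta\le\|\bz\|<1$ for all $\bz\in K$, where $0<\eta<1/2$.
\end{assumption}

The first lemma constructs the potential.

\begin{lemma}\label{lem:pot}
Let Assumption~\ref{ass:K} hold and let $p>\nu(K)$. There is a smooth $\psi:\R^q\to\R$ such that
\begin{enumerate}
\item[(a)] $\psi(\mathbf 0)=0$, $\Delta\psi\le0$ on $\R^q$, and $\Delta\psi<-q$ on $K$;
\item[(b)] $\displaystyle\psi(\bz)\ge-\frac{p\|\bz\|^2}{2\sqrt{1+\sigma}}-\frac{p\sigma}{4}$ for all $\bz\in\R^q$ and $\sigma\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth even function $\chi\ge0$, compactly supported in $\{0<\|\by\|<1\}$, such that $\chi>1$ on $K$ and $\omega_q^{-1}\int\chi(\by)\|\by\|^{-q}d\by\le p$. Let $G$ be a primitive of $-s^{-q/2}/(2\omega_q)$ on $(0,\infty)$. Then $G$ is convex, and $G(\|\bz\|^2)$ is the Newtonian kernel whose Laplacian is $-q$ times the Dirac mass. Set
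\[
\psi(\bz)=\int\big[G(\|\bz-\by\|^2)-G(\|\by\|^2)\big]\chi(\by)\,d\by .
\]
Then $\psi$ is smooth, $\psi(\mathbf 0)=0$ and $\Delta\psi=-q\chi$, which gives (a).

Since $\chi$ is even, we may replace $G(\|\bz-\by\|^2)$ by its average with $G(\|\bz+\by\|^2)$. By convexity, this average is at least $G(\|\by\|^2+u)$, where $u=\|\bz\|^2$. For $\|\by\|<1$ we have $(\|\by\|^2+s)^{-q/2}\le\|\by\|^{-q}(1+s)^{-1/2}$. Integrating over $s\in[0,u]$ gives
\[
G(\|\by\|^2+u)-G(\|\by\|^2)\ge-\omega_q^{-1}\|\by\|^{-q}\big(\sqrt{1+u}-1\big).
\]
Hence $\psi(\bz)\ge-p(\sqrt{1+u}-1)$. Part (b) follows from
\[
\sqrt{1+u}\le\frac{1+u}{2\sqrt{1+\sigma}}+\frac{\sqrt{1+\sigma}}2\le1+\frac{u}{2\sqrt{1+\sigma}}+\frac\sigma4 . \qedhere
\]
\end{proof}

If many of the points lie close to a common low-dimensional subspace, their combined force could move $\bU$ too far. The next lemma contracts such crowded directions and bounds the total contraction.

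\begin{lemma}\label{lem:scale}
Let $p,\eta>0$ and define
\[
a(s)=\frac{8p}{(s+\eta^2)\sqrt{1+s/n}},\qquad s\ge0 .
\]
There is a matrix $\mathbf 0\prec\bS\preceq\bI$ such that, with $\by_i=\bS^{1/2}\bx_i$ and $s_i=\|\by_i\|^2$,
\begin{gather}
\bI-\bS=\sum_{i=1}^Na(s_i)\by_i\by_i^T,\qquad \tr(\bI-\bS)\le8pN,\label{eq:scale}\\
-\log\det\bS\le8pN\big(3+\log(1+n/\eta^2)\big).\label{eq:det}
\end{gather}
\end{lemma}

\begin{proof}
Let $\ell(s)=\int_0^sa$. Splitting the integral at $n$ gives $0\le\ell\le8p(\log(1+n/\eta^2)+2)$. The function
\[
J(\bS)=\tr\bS-\log\det\bS+\sum_i\ell(\bx_i^T\bS\bx_i)
\]
has compact sublevel sets in the positive definite cone, so it has a minimizer. There, $\bS^{-1}=\bI+\sum_ia(s_i)\bx_i\bx_i^T$. Multiplying on both sides by $\bS^{1/2}$ gives the identity in \eqref{eq:scale}, and hence $\bS\preceq\bI$. The trace bound follows from $s\,a(s)\le8p$. Finally, $J(\bS)\le J(\bI)$ gives $-\log\det\bS\le\tr(\bI-\bS)+N\sup\ell$, which implies \eqref{eq:det}.
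\end{proof}

Let $\M_\delta$ be the set of $n\times q$ matrices whose singular values all lie in $[1-\delta,1+\delta]$. We can now state the main result of this section.

\begin{theorem}\label{thm:avoid}
Let Assumption~\ref{ass:K} hold, let $0<\delta\le1/2$, and suppose that
\[
N\nu(K)<\frac{\delta^2n}{500\,q}.
\]
Then there is $\bU\in\M_\delta$ with $\bU^T\bx_i\notin K$ for all $i$. Moreover, if $\bU$ is uniformly distributed on $\M_\delta$, then
\[
\prob\big[\bU^T\bx_i\notin K\text{ for all }i\big]\ge\Big(\frac{\delta\eta}{6n}\Big)^{nq}.
\]
\end{theorem}

\begin{proof}
We may assume that $N\ge1$. Let $p=\delta^2n/(500qN)>\nu(K)$, and take $\psi$, $\bS$, $\by_i$ and $s_i$ from Lemmas~\ref{lem:pot} and~\ref{lem:scale}. For $\bW\in\R^{n\times q}$, define
\[
\Psi(\bW)=\sum_{i:\,s_i\ge\eta^2}\frac{\psi(\bW^T\by_i)}{s_i},\qquad
Q(\bW)=\tr\big(\bW^T(\bI-\bS)\bW\big).
\]
Identifying $\R^{n\times q}$ with $\R^{nq}$, consider the compact set
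\[
\mathcal C=\big\{\bW\in\M_\delta:\ \bS^{1/2}\bW\in\M_\delta,\ \ \bI+\nabla^2\Psi(\bW)\succeq\mathbf 0\big\}.
\]

\emph{Step 1: if $\bW\in\mathcal C$, then $\bU=\bS^{1/2}\bW$ avoids $K$.} Note that $\bU^T\bx_i=\bW^T\by_i$. If $s_i<\eta^2$, this vector has norm less than $3\eta/2$, so it is not in $K$. Otherwise, let $\bv=\by_i/\|\by_i\|$. Evaluate the quadratic form $\bI+\nabla^2\Psi(\bW)$ on the $q$ matrices $\bv\boldsymbol e_1^T,\dots,\bv\boldsymbol e_q^T$ and add the results. This gives
\[
0\le q+\sum_{j:\,s_j\ge\eta^2}\frac{(\bv^T\by_j)^2}{s_j}\,\Delta\psi(\bW^T\by_j)\le q+\Delta\psi(\bW^T\by_i),
\]
where we dropped the nonpositive terms with $j\ne i$. By Lemma~\ref{lem:pot}(a), $\bW^T\by_i\notin K$.

\emph{Step 2: energy minimizers stay close to their starting points.} Apply Lemma~\ref{lem:pot}(b) with $\sigma=s_i/n$. For $s_i\ge\eta^2$ we have $1/s_i\le2/(s_i+\eta^2)$, and so
\[
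\frac{\psi(\bW^T\by_i)}{s_i}\ge-\frac{a(s_i)}8\|\bW^T\by_i\|^2-\frac p{4n}.
\]
Summing and using \eqref{eq:scale}, we obtain
\begin{equation}\label{eq:Psi}
\Psi(\bW)\ge-\tfrac18Q(\bW)-\frac{pN}{4n}.
\end{equation}
Since $0\le Q(\bW)\le\|\bW\|_F^2$, for each $\bV\in\R^{n\times q}$ the energy
\[
\tfrac12\|\bW-\bV\|_F^2+\Psi(\bW)
\]
has a global minimizer $\bW$. It satisfies
\begin{equation}\label{eq:opt}
\bV=\bW+\nabla\Psi(\bW),\qquad\bI+\nabla^2\Psi(\bW)\succeq\mathbf 0 .
\end{equation}
The energy at $\bW$ is at most the energy $\Psi(\bV)$ at $\bV$. Together with \eqref{eq:Psi} and $Q(\bW)\le2Q(\bV)+2\|\bW-\bV\|_F^2$, this gives $\|\bW-\bV\|_F^2\le4\Psi(\bV)+Q(\bV)+pN/n$. Thus
\[
E(\bV):=4\Psi(\bV)+2Q(\bV)+\frac{pN}n\ \ge\ \|\bW-\bV\|_F^2+Q(\bV)\ \ge\ 0 .
\]
As $(\bI-\bS^{1/2})^2\preceq\bI-\bS$, we also have
\begin{equation}\label{eq:move}
\|\bS^{1/2}\bW-\bV\|_F\le\|\bW-\bV\|_F+\sqrt{Q(\bV)}\le\sqrt{2E(\bV)} .
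\end{equation}

Now let $\bV$ be uniformly distributed on $\M_{\delta/2}$. Its law is invariant under orthogonal transformations on either side. By right invariance, $\bV^T\by_i$ has an orthogonally invariant law. Since $\psi$ is superharmonic and vanishes at the origin, it follows that $\E\Psi(\bV)\le0$. By left invariance, $\E\bV\bV^T=n^{-1}\E\|\bV\|_F^2\,\bI$. As $\|\bV\|\le5/4$, this gives $\E Q(\bV)\le8pN\cdot25q/(16n)$. Therefore
\[
\E E(\bV)\le\frac{26qpN}{n}<\frac{\delta^2}{16}.
\]
By Markov's inequality, $E(\bV)\le\delta^2/8$ with probability at least $1/2$. For such $\bV$, \eqref{eq:move} shows that both $\bW$ and $\bS^{1/2}\bW$ are within $\delta/2$ of $\bV$, so $\bW\in\mathcal C$. Together with Step 1, this proves the first claim.

\emph{Step 3: the volume of $\mathcal C$.} By Step 2 and \eqref{eq:opt}, the image of $\mathcal C$ under $\bW\mapsto\bW+\nabla\Psi(\bW)$ has volume at least $\frac12\vol\M_{\delta/2}$. On $\mathcal C$, the Jacobian matrix of this map is positive semidefinite. Its trace is $nq+\sum_{s_i\ge\eta^2}\Delta\psi(\bW^T\by_i)\le nq$, so its determinant is at most one. The area formula now gives $\vol\mathcal C\ge\frac12\vol\M_{\delta/2}$.

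The set $\M_{\delta/2}$ contains a spectral-norm ball of radius $\delta/2$, and $\M_\delta$ is contained in one of radius $3/2$. By Step 1, the probability in the theorem is therefore at least
\[
\frac{\vol(\bS^{1/2}\mathcal C)}{\vol\M_\delta}\ge\frac12(\det\bS)^{q/2}\Big(\frac\delta3\Big)^{nq}.
\]
Since $n/\eta>2$, we have $3+\log(1+n/\eta^2)\le8\log(n/\eta)$. With $qpN\le n/2000$, \eqref{eq:det} gives $(\det\bS)^{q/2}\ge(\eta/n)^n$, and the second claim follows.
\end{proof}

We will apply the theorem to balls.

\begin{corollary}\label{cor:ball}
Let $\bt\in\R^q\setminus\{\mathbf 0\}$ and $\varrho,\delta\in(0,1/2]$. If $N\varrho^q\le\delta^2n/(1500q)$ and $\bU$ is uniformly distributed on $\M_\delta$, then
\[
\prob\big[\|\bU^T\bx_i-\bt\|>\varrho\|\bt\|\text{ for all }i\big]\ge\Big(\frac{\delta}{48n}\Big)^{nq}.
\]
\end{corollary}

\begin{proof}
Rescale $\bt$ and the points so that $\|\bt\|=1/2$. Let $K$ be the union of the closed balls of radius $\varrho/2$ about $\pm\bt$. Assumption~\ref{ass:K} holds with $\eta=1/8$. Because the Poisson kernel has mean one, the mean of $\|\bz\|^{-q}$ over a sphere of radius $s<1$ centred at a unit vector is $1/(1-s^2)$. By scale invariance,
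\[
\nu(K)=2\int_0^\varrho\frac{qs^{q-1}}{1-s^2}\,ds\le\frac83\varrho^q,
\]
so Theorem~\ref{thm:avoid} applies.
\end{proof}

Note that the probability bound does not depend on $\varrho$ or $N$. This keeps factors of $\log(1/\epsilon)$ out of the bounds that follow.

\section{Lower bounds for global optimization}\label{sec:lower}

We place a well in the region that the samples miss. A \emph{profile of radius $r$} is a smooth nonincreasing function $\theta:[0,\infty)\to[0,\infty)$ that is constant near $0$ and vanishes on $[r',\infty)$ for some $r'<r$. For any $b>0$, there are such profiles with $|\theta'|\le b$ and with $\theta(0)$ arbitrarily close to $br$.

\begin{theorem}\label{thm:det}
Every deterministic $(\epsilon,0)$-reliable algorithm makes more than
\[
\frac{D}{10^5d^3}\Big(\frac{LR}\epsilon\Big)^d
\]
evaluations on some $f\in\F(d,L,R)$.
\end{theorem}

\begin{proof}
Let $\bx_1,\dots,\bx_N$ be the points evaluated when $f\equiv0$, and suppose that $N$ does not exceed the stated bound. Set $\delta=1/(4d)$ and $r=(1+2\delta)\epsilon/L$, and fix $\bt\in\R^d$ with $\|\bt\|=(1-\delta)R$. Then $\varrho=r/\|\bt\|\le(1+1/d)\epsilon/(LR)$, so $\varrho\le1/2$ and
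\[
N\varrho^d\le\frac{eD}{10^5d^3}\le\frac{\delta^2D}{1500d}.
\]
By Corollary~\ref{cor:ball} with $n=D$ and $q=d$, some $\bU\in\M_\delta$ satisfies $\|\bU^T\bx_i-\bt\|>r$ for all $i$.

Take a profile $\theta$ of radius $r$ with $|\theta'|\le L/(1+\delta)$ and $\theta(0)>\epsilon$, and let $\tilde f(\bx)=-\theta(\|\bU^T\bx-\bt\|)$. The equation $\bU^T\bx=\bt$ has a solution in $B_R$, so $\tilde f\in\F(d,L,R)$ and $\min\tilde f<-\epsilon$. Since $\tilde f$ vanishes near every $\bx_i$, the algorithm evaluates the same points on $\tilde f$ and then stops. It has seen only the value zero, which contradicts reliability.
\end{proof}

We now turn to general objectives and to randomized algorithms. For the rest of this section, fix an $(\epsilon,\alpha)$-reliable algorithm and a function $f\in\F(d-1,L/2,R/2)$, with effective subspace $\T$. Put
\[
q=d-d_e\ge1,\qquad r(\bz)=\frac{3\,(f(\bz)-f^*+\epsilon)}L,\qquad
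\mathcal Z=\{\bz\in\T\cap B_{R/2}:r(\bz)\le R/12\}.
\]
The set $\mathcal Z$ is compact, and it contains a global minimizer of $f$. For $\bz\in\mathcal Z$, let $N_{\bz}$ be the number of points $\bx$ evaluated in the run on $f$ that satisfy $\|\bP_\T\bx-\bz\|<r(\bz)$.

\begin{lemma}\label{lem:cell}
For every $\bz\in\mathcal Z$,
\[
\prob\big[N_{\bz}\le c_d\,\Lambda^-(R/r(\bz))^q\big]\le1/4 .
\]
\end{lemma}

\begin{proof}
Write $r=r(\bz)$ and $\varrho=6r/R\le1/2$. Take a profile $\theta$ of radius $r$ with $|\theta'|\le L/2$ and $\theta(0)>f(\bz)-f^*+\epsilon$. Let $q\le n\le D-d_e$, and let $\bZ\in\R^{D\times n}$ have orthonormal columns in $\T^\perp$. For $\bU\in\M_{1/2}$ and $\bt\in\R^q$ with $\|\bt\|\le R/4$, define
\[
f_{\bU,\bt}(\bx)=f(\bx)-\theta\Big(\sqrt{\|\bP_\T\bx-\bz\|^2+\tfrac49\|\bU^T\bZ^T\bx-\bt\|^2}\Big).
\]
This function has effective dimension at most $d$. The argument of $\theta$ is $1$-Lipschitz in $\bx$, so $\|\nabla f_{\bU,\bt}\|\le L$. Its infimum is that of $f(\bz')-\theta(\|\bz'-\bz\|)$ over $\bz'\in\T$. This infimum is less than $f^*-\epsilon$, and is attained at some $\bz'$ with $\|\bz'\|\le R/2+r\le7R/12$. The equation $\bU^T\bv=\bt$ has a solution with $\|\bv\|\le R/2$, and then $\bz'+\bZ\bv\in B_R$ is a global minimizer. Hence $f_{\bU,\bt}\in\F(d,L,R)$.

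Say that $(\bU,\bt)$ \emph{misses} $\bx$ if $\|\bU^T\bZ^T\bx-\bt\|>3r/2=\varrho R/4$. If it misses all the points counted by $N_{\bz}$, then $f_{\bU,\bt}=f$ near every evaluated point. With the same random seed, the run on $f_{\bU,\bt}$ then coincides with the run on $f$, and it fails.

Suppose that $(\bU,\bt)$ is drawn independently of the seed, and that for any fixed list of at most $m$ points it misses all of them with probability at least $\beta>0$. By Fubini's theorem,
\[
\alpha\ge\beta\,\prob[N_{\bz}\le m].
\]
It thus suffices to find such a distribution with $\beta\ge4\alpha$ and $m\ge c_d\Lambda^-\varrho^{-q}$.

\emph{Case $\Lambda^-<12dq$.} Take $n=q$ and $\bU=\bI$, and draw $\bt$ uniformly from $B_{R/4}\subset\R^q$. Each point is missed with probability at least $1-\varrho^q$, so $m=\varrho^{-q}/2$ and $\beta=1/2$ will do.

\emph{Case $\Lambda^-\ge12dq$.} Take $n=\lfloor\Lambda^-/(12d)\rfloor$. Then $q\le n\le D-d_e$ and $n\ge\Lambda^-/(24d)$. Fix $\bt$ with $\|\bt\|=R/4$ and draw $\bU$ uniformly from $\M_{1/2}$. Corollary~\ref{cor:ball}, applied to the points $\bZ^T\bx$, allows
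\[
m=\frac{n\varrho^{-q}}{6000q},\qquad\beta=(96n)^{-nq}.
\]
If $\alpha=0$, we are done. Otherwise let $u=\log(1/\alpha)>e$. Then $n\le u/(12d\log u)$ and $\log(96n)\le6\log u$, so $nq\log(96n)\le u/2$. Hence $\beta\ge\sqrt\alpha\ge4\alpha$.
\end{proof}

Adding up over disjoint cells gives our main lower bound.

\begin{theorem}\label{thm:lower}
For every $(\epsilon,\alpha)$-reliable algorithm and every $f\in\F(d-1,L/2,R/2)$, with probability at least $1/2$ the run on $f$ makes at least
\[
c_d\,\Lambda^-\,\I(f,R/2)
\]
evaluations.
\end{theorem}

\begin{proof}
Choose $\bz_1\in\mathcal Z$ minimizing $r$, and remove from $\mathcal Z$ all $\bz$ with $\|\bz-\bz_1\|<r(\bz)+r(\bz_1)$. Repeat on the remaining compact set until it is empty. The open balls with centres $\bz_j$ and radii $r_j=r(\bz_j)\ge3\epsilon/L$ are disjoint, so the process is finite.

A point $\bz$ removed at step $j$ satisfies $r(\bz)\ge\max\{r_j,\|\bz-\bz_j\|/2\}$. Since $d>\dim\T$, the integral of $r^{-d}$ over these points is at most $C_dr_j^{-q}$. (If $d_e=0$, integration over $\T$ means evaluation at the origin.) On the rest of $\T\cap B_{R/2}$ we have $r>R/12$. Therefore
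\begin{equation}\label{eq:sum}
\I(f,R/2)\le C_dR^q\int_{\T\cap B_{R/2}}r(\bz)^{-d}d\bz\le C_d\Big(1+\sum_j(R/r_j)^q\Big)\le C_d\sum_j(R/r_j)^q .
\end{equation}

Let $m_j=c_d\Lambda^-(R/r_j)^q$ be the threshold in Lemma~\ref{lem:cell}. The sum of $m_j$ over the indices with $N_{\bz_j}\le m_j$ has expectation at most $\frac14\sum_jm_j$. By Markov's inequality, it is at most $\frac12\sum_jm_j$ with probability at least $1/2$. On that event, since the balls are disjoint, the number of evaluations is at least $\sum_jN_{\bz_j}\ge\frac12\sum_jm_j$. The result follows from \eqref{eq:sum}.
\end{proof}

\section{Subspace methods that attain the bounds}\label{sec:upper}

\subsection{A majority of embeddings}

Fix $\kappa=\kappa(d)\ge1$ such that, with probability at least $0.9$, a $d\times d$ standard Gaussian matrix has all its singular values in $[1/\kappa,\kappa]$. Given $\bU\in\R^{D\times d}$ with orthonormal columns, call $\bA\in\R^{D\times d}$ \emph{good for $\bU$} if the singular values of $\bU^T\bA$ lie in this interval. We solve \eqref{RP} by the standard branch-and-bound scheme in Algorithm~\ref{alg:bb}, whose analysis follows \cite{BCG}.

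\begin{algorithm}[h]
\caption{Branch and bound for \eqref{RP}}\label{alg:bb}
\begin{algorithmic}[1]
\State Start with the single cube $Y=[-\kappa R,\kappa R]^d$, and set $e_k=2^{-k}\kappa^2\sqrt d\,LR$.
\For{$k=0,1,2,\dots$}
\State Evaluate $f(\bA\by)$ at the centre of each current cube; let $b_k$ be the least value.
\State If $e_k\le\epsilon$, stop.
\State Discard the cubes whose central value exceeds $b_k+e_k$.
\State Split each remaining cube into $2^d$ equal cubes.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bb}
Let $f\in\F(d,L,R)$ with $\T\subseteq\range(\bU)$, and let $\bA$ be good for $\bU$. Then Algorithm~\ref{alg:bb} finds a value at most $f^*+\epsilon$ and stops within $C_d\,\I(f,C_dR)$ evaluations.
\end{lemma}

\begin{proof}
The function $h(\by)=f(\bA\by)$ is $\kappa L$-Lipschitz, so on a cube of level $k$ it differs from its central value by at most $e_k$. If $\bx^*\in B_R$ minimizes $f$, then $h$ attains $f^*$ at $(\bU^T\bA)^{-1}\bU^T\bx^*\in Y$. A cube containing this point is never discarded. Hence $b_k\le f^*+e_k$, which proves the first claim.

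On a cube that is split at level $k$, we have $h-f^*+\epsilon\le4e_k$, and the cube has volume $c_d(e_k/L)^d$. The number of evaluations is thus at most
\[
C_d\sum_k\Big(\frac L{e_k}\Big)^d\vol\{\by\in Y:h(\by)-f^*+\epsilon\le4e_k\}\le C_d\int_Y\Big(\frac L{h(\by)-f^*+\epsilon}\Big)^dd\by .
\]
The substitution $\bz=\bU\bU^T\bA\by$ has Jacobian at least $\kappa^{-d}$ and maps $Y$ into $\range(\bU)\cap B_{\kappa^2\sqrt dR}$. This gives the second claim.
\end{proof}

\begin{lemma}\label{lem:family}
Let $\bA_1,\dots,\bA_m$ be independent $D\times d$ standard Gaussian matrices.
\begin{enumerate}
\item[(a)] If $m\ge25\log(1/\alpha)$, then for each $\bU$, with probability at least $1-\alpha$, at least $3m/4$ of them are good for $\bU$.
\item[(b)] If $m\ge C_dD$, then with positive probability, at least $3m/4$ of them are good for $\bU$ for all $\bU$ simultaneously.
\end{enumerate}
\end{lemma}

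\begin{proof}
Each $\bU^T\bA_j$ is standard Gaussian, so (a) follows from Hoeffding's inequality. For (b), $\bA$ is good for $\bU$ if and only if all principal minors of $\kappa^2\bI-\bA^T\bU\bU^T\bA$ and of $\bA^T\bU\bU^T\bA-\kappa^{-2}\bI$ are nonnegative. A family of sets defined by $s$ polynomial inequalities of degree at most $k$ in $v$ real parameters has VC dimension $O(v\log(2sk))$ \cite{GJ}. Here the parameters are the $Dd$ entries of $\bU$, so the VC dimension is at most $C_dD$. By the Vapnik--Chervonenkis theorem \cite{VC}, if $m$ is at least a large absolute multiple of the VC dimension, then with positive probability all empirical frequencies are within $0.15$ of their expectations.
\end{proof}

An embedding that is not good may stop with a wrong answer, or may run for a long time. Algorithm~\ref{alg:maj} guards against both by waiting for half of the runs.

\begin{algorithm}[h]
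\caption{A majority of embeddings for \eqref{P}}\label{alg:maj}
\begin{algorithmic}[1]
\State If $\log(1/\alpha)<D$, draw $m=\lceil25\log(1/\alpha)\rceil$ standard Gaussian matrices $\bA_j$. Otherwise, use a fixed family of $m\le C_dD$ matrices as in Lemma~\ref{lem:family}(b).
\State Run Algorithm~\ref{alg:bb} for $\bA_1,\dots,\bA_m$, giving one evaluation to each unfinished run in turn.
\State Stop when at least $m/2$ runs have finished, and return the best point found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:maj} is $(\epsilon,\alpha)$-reliable, uses only function values, and is deterministic if $\alpha=0$. For every $f\in\F(d,L,R)$, with probability at least $1-\alpha$ it makes at most
\[
C_d\,\Lambda^+\,\I(f,C_dR)\le C_d\,\Lambda^+(LR/\epsilon)^d
\]
evaluations.
\end{theorem}

\begin{proof}
Each run is finite, so the algorithm stops. Fix $\bU$ with $\T\subseteq\range(\bU)$. By Lemma~\ref{lem:family}, with probability at least $1-\alpha$, at most $m/4$ of the matrices are not good for $\bU$. In that case one of the finished runs is good, and it has found a value at most $f^*+\epsilon$. Moreover, by Lemma~\ref{lem:bb}, all good runs finish within $C_d\,\I(f,C_dR)$ rounds, and each round costs at most $m\le C_d\Lambda^+$ evaluations.
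\end{proof}

\begin{remark}
The integrals in Theorems~\ref{thm:lower} and~\ref{thm:upper} have different radii. They agree up to a factor $C_d$ for constant $f$, which is the worst case. If instead $f\ge f^*+\beta LR$ on $\T\setminus B_{R/4}$, then splitting \eqref{eq:I} at $\|\bP_\T\bz\|=R/4$ gives $\I(f,C_dR)\le C_d(\I(f,R/2)+\beta^{-d})$.
\end{remark}

\begin{remark}
Suppose that the projection of a finite set onto every $d$-dimensional subspace comes within $\epsilon/L$ of each point of that subspace in $B_R$. Evaluating $f$ on this set is a deterministic reliable algorithm. By Theorem~\ref{thm:det}, and by placing a grid in each embedding of Lemma~\ref{lem:family}(b), the smallest such space-filling design has of order $D(LR/\epsilon)^d$ points.
\end{remark}

\subsection{Learning the subspace from gradients}

In this subsection, $\rho$ is the density of $N(\mathbf 0,R^2\bI)$. We first show that the hypothesis $d_e<d$ in Theorem~\ref{thm:lower} cannot be dropped. By \cite[Theorem 2.9]{CLMO}, $\range(\bC)=\T$, so $\lambda_{d_e}>0$. For this $\rho$, the eigenvalue depends only on $R$ and on the restriction of $f$ to $\T$, and not on $D$.

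\begin{theorem}\label{thm:exact}
There is an $(\epsilon,0)$-reliable algorithm whose expected number of evaluations, on every $f\in\F(d,L,R)$ with $d_e=d$, is at most
\[
2dL^2/\lambda_d+C_d\,\I(f,C_dR).
\]
\end{theorem}

\begin{proof}
Alternate between sampling one gradient from $\rho$ and making one evaluation of Algorithm~\ref{alg:maj} with $\alpha=0$. Stop if the latter stops. If the sampled gradients come to span a subspace of dimension $d$, then this subspace is $\T$. In that case, abandon both processes and run Algorithm~\ref{alg:bb} with $\bA$ an orthonormal basis of $\T$. The answer is correct in either case.

Now let $d_e=d$. While the span is a proper subspace of $\T$, pick a unit vector $\bv\in\T$ orthogonal to it. For a new sample $\bx$,
\[
\lambda_d\le\E(\bv^T\nabla f(\bx))^2\le L^2\,\prob[\bv^T\nabla f(\bx)\ne0].
\]
Each of the $d$ increases in dimension thus takes at most $L^2/\lambda_d$ samples in expectation. Lemma~\ref{lem:bb} bounds the remaining cost.
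\end{proof}

\begin{example}
Suppose that the restriction of $f$ to $\T$ is smooth and $(L/2)$-Lipschitz, with $d_e\ge1$. Suppose also that it has a unique global minimizer, of norm less than $R/2$, at which its Hessian is positive definite. Then $\I$ is of order $\epsilon^{d_e/2-d}$ as $\epsilon\to0$. A user who knows $d_e$ can certify an $\epsilon$-minimizer with $O(\epsilon^{-d_e/2})$ evaluations in expectation. A user who only knows the bound $d=d_e+1$ needs $\Theta(D\epsilon^{-d_e/2-1})$ evaluations on the same function.
\end{example}

Finally, we return to the number of gradient samples in \eqref{eq:old}.

\begin{theorem}\label{thm:asm}
Let $f\in\F(d,L,R)$, and let $\mathcal S_M$ be the span of the gradients at $M$ independent samples from $\rho$. If $\alpha>0$ and
\[
M\ge C_d\,(LR/\epsilon)^{d_e}\log(1/\alpha),
\]
then with probability at least $1-\alpha$,
\[
|f(\bx)-f(\bP_{\mathcal S_M}\bx)|\le\epsilon\qquad\text{for all }\bx\in B_R .
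\]
In particular, $\mathcal S_M\cap B_R$ then contains a point with value at most $f^*+\epsilon$.
\end{theorem}

\begin{proof}
Call a subspace $\mathcal S\subseteq\T$ \emph{adequate} if $|f(\bx)-f(\bP_{\mathcal S}\bx)|\le\epsilon/2$ on $B_R$. If $\mathcal S\subseteq\mathcal S_M$ is adequate, then applying this inequality to $\bx$ and to $\bP_{\mathcal S_M}\bx$ gives the conclusion.

Suppose that $\mathcal S$ is not adequate. Then the inequality fails at some $\bx\in\T\cap B_R$. Let $\bv=\bx-\bP_{\mathcal S}\bx$, and let $\by\in\T$ be orthogonal to $\bv$ with $\|\by\|\le\epsilon/(8L)$. The values of $f$ at $\bP_{\mathcal S}\bx+\by$ and $\bx+\by$ differ by more than $\epsilon/4$. Hence $\bv^T\nabla f\ne0$ on a part of the segment between them of length at least $\epsilon/(4L)$. By Fubini's theorem, $\nabla f\notin\mathcal S$ on a subset of $\T\cap B_{2R}$ of volume at least $c_d(\epsilon/L)^{d_e}$. A new sample therefore enlarges $\mathcal S$ with probability at least $\tau=c_d(\epsilon/(LR))^{d_e}$.

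Split the samples into $d$ blocks of length at least $\lfloor M/d\rfloor$. The span can grow at most $d_e$ times, and $\T$ is adequate. So if no adequate span is reached, some block starts from an inadequate span and never enlarges it. This has probability at most $d(1-\tau)^{\lfloor M/d\rfloor}\le\alpha$.
\end{proof}

\begin{remark}\label{rmk:asm}
Consider any rule for choosing $M$ sample points, adaptive or not. Suppose that, for every $f\in\F(d,L,R)$, the span of the sampled gradients contains an $\epsilon$-minimizer with probability at least $1-\alpha$. In the proof of Lemma~\ref{lem:cell}, take $f\equiv0$ and count the origin as one more point. If all $M+1$ points are missed, then the span is $\{\mathbf 0\}$ and the rule fails. Hence $M+1\ge c_d\Lambda^-(LR/\epsilon)^d$. In particular, a stopping rule that waits for a fixed number of uninformative gradients is reliable on this class only if that number is at least of order $\Lambda^-(LR/\epsilon)^d$.
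\end{remark}

\paragraph{Concluding comments.}
In the worst case, no division of effort between sampling gradients and solving reduced problems improves on $\Lambda^-(LR/\epsilon)^d$ evaluations. For $D\ge\log(1/\alpha)$, both extremes nearly attain this bound: many embeddings with no gradients, or many gradients with a single reduced problem. Learning the subspace removes the dependence on $D$ from error-free optimization when the effective dimension is known exactly.

The factors $\Lambda^-$ and $\Lambda^+$ agree up to constants for fixed $\alpha$ and for $\alpha\le D^{-D}$, including $\alpha=0$. In between, we have not removed the gap of $\log\log(1/\alpha)$, which comes from \eqref{eq:det}. Apart from Theorem~\ref{thm:det}, we have not tracked the dependence of the constants on $d$, and the family in Lemma~\ref{lem:family}(b) is not explicit.

\end{document}
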